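\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\sU}{\mathsf U}
\newcommand{\se}{\mathsf e}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{\bf Average Marginal Effects in One-Step Partially Linear Instrumental Regressions: Inference Beyond the Root-$n$ Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-step kernel estimator of the average marginal effect proposed by Girard and Lapenta (2026). Their limit theory rests on a source condition on the representer of the effect. We show that, for Gaussian and Sobolev kernels, this condition fails whenever the treatment is bounded or normal, and we remove it. The estimator then contains a quadratic term that can dominate its linear term. Its studentized version is nevertheless asymptotically standard normal in complete, overidentified models, and one irrelevant instrument suffices for overidentification. With a penalty of order $1/n$, the source condition on the treatment function can also be replaced by a smoothness condition that does not involve the instrument. We prove that this smoothness condition is sharp. The Bayesian bootstrap can be inconsistent, but the test based on it remains valid at every level up to $15.7\%$.
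\end{abstract}

\section{Introduction}

Let an outcome $Y$, a scalar endogenous treatment $Z$, covariates $X\in\mathbb R^p$ and instruments $W$ satisfy
\begin{equation}\label{eq:model}
Y=h_0(Z)+X^T\beta_0+\eps,\qquad \E\{\eps\mid V\}=0,\qquad V:=(X,W).
\end{equation}
The object of interest is the average marginal effect (AME)
\[
\theta_0:=\E\{h_0'(Z)\}.
\]
Girard and Lapenta (2026), henceforth GL, estimate $h_0$ in one step in a Reproducing Kernel Hilbert Space (RKHS), with a single penalty $\lambda$, and average the derivative of the estimate. Their main result (Proposition 3.1 there) states that the resulting $\wh\theta$ is root-$n$ asymptotically normal when $n\lambda\to\infty$ and $n\lambda^2\to0$. They also justify a Bayesian bootstrap test. Both results need two source conditions, one on $h_0$ and one on the representer $g$ of the map $h\mapsto\E h'(Z)$.

The condition on $g$ is very restrictive. For the kernels that GL take as examples, we show that it fails for every bounded or normally distributed treatment, whatever the instrument. This remains so if its exponent is halved. A theory for these treatments therefore has to do without it. This paper gives such a theory for the same estimator, and makes three contributions.

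First, we prove that
\[
t_n:=\sqrt n(\wh\theta-\theta_0)/\wh\sigma\leadsto\mathcal N(0,1)
\]
for an explicit $\wh\sigma$, over GL's whole range of penalties, with no source condition on $g$. The AME need not be root-$n$ estimable, and $\wh\theta$ need not be asymptotically linear. Its expansion has a quadratic term, as under weak instruments, and this term may be the leading one. Under completeness, however, the weakly identified direction drifts weakly to zero as $n$ grows, so its correlation with $\eps$ disappears. The limits are therefore mixed normal, and $\wh\sigma$ tracks the random scale.

Second, when $\lambda\asymp1/n$ we also remove the source condition that ties $h_0$ to the instrument. It is enough that $h_0$ lie in the range of the kernel's own integral operator. The quadratic term then dominates the regularization bias. One deterministic penalty thus undersmooths at every degree of ill-posedness. We show that no larger class of functions in the RKHS has this property.

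Third, we determine the behavior of GL's bootstrap test in this setting. It is asymptotically exact when the quadratic term is negligible. Otherwise it is conservative at all levels up to $15.7\%$.

These results use some standard regularity conditions that GL do not need: bounded covariates, bounds on conditional moments, $L^2$-completeness and compactness. When the quadratic term dominates they also use overidentification, which can always be arranged by adding a coin flip to the instruments. We complement them with a slightly wider interval that is valid for every $h_0$ in the RKHS, without overidentification.

\paragraph{Related literature.}
One-step estimators of $h_0$ appear in Zhang et al.\ (2023) and Beyhum et al.\ (2024). Besides GL, the closest work is Babii and Florens (2025). They prove a self-normalized central limit theorem for functionals of Tikhonov estimators, under source conditions and restrictions on the penalty that make second-order terms negligible. In unidentified directions they find weighted chi-square limits. We treat identified directions in which the second-order term need not be negligible.

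Chen and Pouzo (2015) and Chen and Christensen (2018) study sieve $t$-statistics for possibly irregular functionals, under undersmoothing and growth conditions that depend on the ill-posedness. Bennett et al.\ (2023) require the condition of Severini and Tripathi (2012) for root-$n$ estimability, and a source condition on one of two inverse problems. Lob et al.\ (2025) obtain confidence bands for two-stage kernel regression under source and link conditions. Our result for $\lambda\asymp1/n$ uses none of these conditions. Like GL's, it is pointwise in the distribution of the data; Graham and Rotnitzky (2026) describe the obstacles to locally uniform inference.

We borrow several ideas. Keeping a quadratic term in the expansion of an average derivative, and the resulting failure of the bootstrap, go back to Cattaneo et al.\ (2014a,b). Their quadratic term is asymptotically normal, whereas ours is a bilinear form in Gaussian elements, as in Staiger and Stock (1997). Conditioning on an asymptotically independent first stage is the device of Kleibergen (2002). He obtains independence by orthogonalizing, while here it comes from ill-posedness.

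\paragraph{Organization of the paper.}
Section \ref{sec:est} defines the estimator and its standard error. Section \ref{sec:asy} contains the limit theory and the sharpness results, and Section \ref{sec:boot} treats the bootstrap. Section \ref{sec:impl} discusses implementation and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{The estimator}\label{sec:est}

\subsection{Estimation setup}

Let $\E_n$ be the sample mean, $\Gn:=\sqrt n(\E_n-\E)$, and $\|a\|_2:=(\E a^2)^{1/2}$. Norms and inner products without a subscript are those of the Hilbert space concerned, or operator norms.

Let $\cH$ be an RKHS of differentiable functions on the support $\mathcal Z$ of $Z$, with kernel $K$. We write $h(z)=\ip h{K_z}$ and $h'(z)=\ip h{K'_z}$. Let $F$ be a kernel on the support of $V$, with RKHS $\cG$, and put $F_v:=F(\cdot,v)$. The estimator is
\begin{equation}\label{eq:est}
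(\wh h,\wh\beta):=\operatorname*{arg\,min}_{h\in\cH,\ \beta\in\mathbb R^p}
\big\|\E_n\{[Y-h(Z)-X^T\beta]F_V\}\big\|^2+\lambda\|h\|^2,
\qquad \wh\theta:=\E_n\wh h'(Z).
\end{equation}
GL's estimator corresponds to $F(v,v')=\mathcal F_\mu(v-v')$, where $\mathcal F_\mu$ is the characteristic function of a symmetric probability measure $\mu$ with full support. The case $p=0$ is allowed.

\subsection{Computation of the standard error}

Let $\bm K$ and $\bm F$ be the Gram matrices of the two kernels, and let $\bm X$ and $\bm Y$ stack the observations. Put
\[
\bm M:=\bm F-\bm F\bm X(\bm X^T\bm F\bm X)^{-1}\bm X^T\bm F,
\qquad \bm d:=\big(\E_n\ip{K'_Z}{K_{Z_j}}\big)_{j\le n}.
\]
The normal equations of \eqref{eq:est} give $\wh h=\sum_j\wh\alpha_jK_{Z_j}$ with $\bm{\wh\alpha}=(\bm M\bm K+n^2\lambda\bm I)^{-1}\bm M\bm Y$. Hence $\wh\theta$ is a weighted mean of the outcomes:
\begin{equation}\label{eq:weights}
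\wh\theta=\E_n\{\wh q(V)Y\},\qquad
(\wh q(V_i))_{i\le n}=n\bm M(\bm K\bm M+n^2\lambda\bm I)^{-1}\bm d .
\end{equation}
With $\wh\eps:=Y-\wh h(Z)-X^T\wh\beta$, we define
\begin{equation}\label{eq:se}
\wh\sigma^2:=\E_n\big\{[\wh h'(Z)-\wh\theta+\wh\eps\,\wh q(V)]^2\big\}.
\end{equation}
This involves no further tuning parameter.

\section{Asymptotic Analysis}\label{sec:asy}

Define $Ah:=\E\{h(Z)F_V\}$ and $B\beta:=\E\{X^T\beta\,F_V\}$, with values in $\cG$. Let $P$ be the orthogonal projection onto the range $\cR(B)$, and let $\Pi$ be the orthogonal projection onto $(\cR(A)+\cR(B))^\perp$. Set
\[
T:=(I-P)A,\qquad g:=\E K'_Z ,
\]
so that $\theta_0=\ip g{h_0}$. For $F=\mathcal F_\mu$, the operator $T^*T$ is the one in GL.

\begin{assumption}\label{as:data}
(i) The observations are i.i.d.\ and $X$ is bounded. (ii) $\Var(\eps\mid Z,V)\ge\underline\sigma^2>0$. (iii) $\operatorname{ess\,sup}\E\{\eps^2 1(|\eps|>M)\mid V\}\to0$ as $M\to\infty$.
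\end{assumption}

Part (iii) holds if $\E\{|\eps|^{2+\delta}\mid V\}$ is bounded for some $\delta>0$.

\begin{assumption}\label{as:rkhs}
(i) $\mathcal Z$ is a nondegenerate interval, the elements of $\cH$ are continuously differentiable, and $\sup_z(\|K_z\|+\|K_z'\|)<\infty$. (ii) $F$ is bounded and continuous. (iii) $h_0\in\cH$ and $g\ne0$.
\end{assumption}

The treatment may be unbounded and need not have a density. We impose no boundary or entropy condition.

Our first result concerns GL's condition $g\in\cR(T^*T)$. Call $\cH$ \emph{rich} if for every $\varphi\in C_c^\infty(\mathbb R)$ there are $h_j\in\cH$ with $h_j\to\varphi$ and $h_j'\to\varphi'$ uniformly on $\mathcal Z$. The Gaussian RKHS and the Sobolev spaces of order at least two are rich (Lemma \ref{lem:low}).

\begin{proposition}\label{prop:void}
Let Assumption \ref{as:rkhs}(i)(ii) hold, let $\cH$ be rich, and let $\E e^{tZ}<\infty$ for all $t>0$. Then there is no bounded function $m$ with $g=\E\{m(Z)K_Z\}$. In particular $g\notin\cR(T^*)=\cR((T^*T)^{1/2})$.
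\end{proposition}

GL take $Z$ bounded, with density $f_Z$, and place their source condition on $\int K_zf_Z'(z)dz$. This element equals $-g$ when $f_Z$ vanishes at the boundary, which is their primitive condition for integrating by parts. For a rich $\cH$, these requirements therefore cannot hold together.

\begin{assumption}\label{as:compl}
(i) If $h\in L^2(P_Z)$, $\beta\in\mathbb R^p$ and $\E\{[h(Z)+X^T\beta]F_V\}=0$, then $h=0$ and $\beta=0$. (ii) The operator $h\mapsto\E\{\eps h(Z)\mid V\}$ is compact from $L^2(P_Z)$ to $L^2(P_V)$.
\end{assumption}

For $F=\mathcal F_\mu$, the equation in (i) is equivalent to $\E\{h(Z)+X^T\beta\mid V\}=0$. Part (i) is then the usual $L^2$-completeness condition, with the intercept absorbed in $h_0$. Part (ii) holds if $(Z,V)$ has a square-integrable density with respect to $P_Z\otimes P_V$, as in Darolles et al.\ (2011); see Lemma \ref{lem:low}. Neither part limits the degree of ill-posedness.

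The following deterministic quantities describe the estimator:
\begin{gather*}
f_\lambda:=(T^*T+\lambda I)^{-1}g,\qquad q_\lambda:=Tf_\lambda,\qquad
\psi_\lambda:=h_0'(Z)-\theta_0+\eps q_\lambda(V),\\
s_n:=\|q_\lambda\|_2+\frac{\|f_\lambda\|_2}{\sqrt n},\qquad
\kappa_n:=\frac{\|f_\lambda\|_2}{\sqrt n\,s_n}\in[0,1].
\end{gather*}
The function $q_\lambda$ is the instrument that the estimator implicitly uses. The two summands of $s_n$ bound the orders of the linear and quadratic terms below, and $\kappa_n$ is the share of the second.

\begin{assumption}\label{as:over}
At least one of the following holds. (i) There is $u_0\in\cG$ such that $\E\{u_0(V)\mid Z\}=0$, $\E\{u_0(V)X\}=0$, and $\E\{u_0(V)^2\mid Z\}$ is bounded away from zero. (ii) $\limsup\kappa_n<1$.
\end{assumption}

Part (i) asks for one overidentifying restriction; compare Chen and Santos (2018). Lemma \ref{lem:low} verifies it for a class of single-index first stages. It can also be enforced in any design. Draw independent random signs $\zeta_i$, append $\zeta$ to $V$, and use the kernel
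\begin{equation}\label{eq:coin}
F(v,v')+\zeta\zeta' .
\end{equation}
We call this \emph{adding a coin}. It adds one irrelevant moment to \eqref{eq:est} and leaves $f_\lambda$, $\psi_\lambda$, $s_n$ and $\kappa_n$ unchanged. It works by contributing noise of order $\kappa_ns_n$, so it has no first-order effect when $\kappa_n\to0$.

Finally, let
\[
\cH_2:=\big\{\E\{u(Z)K_Z\}:u\in L^2(P_Z)\big\}.
\]

\begin{assumption}\label{as:lambda}
The penalty is deterministic, $\liminf n\lambda>0$, and at least one of the following holds. (a) $h_0\in\cR(T^*T)$ and $n\lambda^2\to0$. (b) $h_0\in\cH_2$ and $n\lambda=O(1)$.
\end{assumption}

Case (a) is GL's condition on $h_0$ and covers their range of penalties. Case (b) is a smoothness condition familiar from kernel ridge regression (Smale and Zhou, 2007). The space $\cH_2$ depends only on $K$ and the law of $Z$, and it contains $\cR(T^*)$ for every instrument. For example, take the Sobolev kernel of order $r$ on $[0,1]$ and a density bounded above and away from zero. Then $\cH_2$ consists of the functions with $2r$ square-integrable derivatives that satisfy the boundary conditions of the kernel.

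The next proposition is our main result.

\begin{proposition}\label{prop:main}
Let Assumptions \ref{as:data}--\ref{as:lambda} hold. Then $s_n=o(\sqrt n)$, and:
\begin{enumerate}
\item
\[
\sqrt n(\wh\theta-\theta_0)=\Gn\psi_\lambda
+\frac1{\sqrt n}\big\langle\Gn\{f_\lambda(Z)F_V\},\,\Pi\,\Gn\{\eps F_V\}\big\rangle+o_P(s_n).
\]
\item Both $\wh\sigma/s_n$ and $s_n/\wh\sigma$ are $O_P(1)$, and
\[
t_n=\frac{\sqrt n(\wh\theta-\theta_0)}{\wh\sigma}\leadsto\mathcal N(0,1).
\]
\end{enumerate}
\end{proposition}

If $g=T^*Tf_0$, then $f_\lambda\to f_0$, $s_n$ is bounded, the quadratic term vanishes, and (i) becomes GL's influence function representation. In that case $q_\lambda$ is uniformly bounded, and the proof of (i) under (a) needs only Assumption \ref{as:rkhs}, second moments and GL's identification condition.

In general $s_n=O(\ip g{f_\lambda}^{1/2})$. So if $g$ happens to lie in $\cR((T^*T)^{\gamma/2})$ with $0<\gamma\le1$, the choice $\lambda\asymp1/n$ gives $\wh\sigma/\sqrt n=O_P(n^{-\gamma/2})$ without knowledge of $\gamma$. We do not claim that this rate is optimal for a given design.

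The proof uses only that $K'_Z$ is a bounded $\cH$-valued function of $(Z,V)$ with nonzero mean. Proposition \ref{prop:main} and the results of Sections \ref{sec:boot} and \ref{sec:impl} thus apply equally to weighted AMEs and to the values $h_0(z)$ and $h_0'(z)$.

We now show that the quadratic term does occur, and that the conditions in case (b) cannot be relaxed. Fix $P_Z$ and $\cH$ as in Proposition \ref{prop:void}. Let $p=0$ and $F=\mathcal F_\mu$, let $W$ be uniform on $[0,1]$, and let $\eps$ be standard normal and independent of $(Z,W)$. A \emph{design} is a density $1+k$ of $(Z,W)$ with respect to $P_Z\otimes P_W$, where $k$ belongs to
\[
\mathcal K:=\Big\{k:\ |k|\le\tfrac12,\ \int k\,dP_Z=0,\ \int k\,dP_W=0\Big\}.
\]
This set is complete in the $L^2$ metric. A property is \emph{generic} if it holds on a countable intersection of dense open subsets of $\mathcal K$. By Baire's theorem, such an intersection is dense.

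\begin{proposition}\label{prop:sharp}
In this setting, fix a sequence $\lambda$ with $\liminf n\lambda>0$ and $n\lambda^2\to0$.
\begin{enumerate}
\item For a generic design, Assumptions \ref{as:data}--\ref{as:compl} hold for all $h_0\in\cH$, and $\limsup\kappa_n=1$.
\item Let $\lambda\asymp1/n$, add a coin, and fix any $h_0\in\cH\setminus\cH_2$. For a generic design, $|t_n|\to\infty$ in probability along a subsequence.
\item Let $\lambda\asymp1/n$ and do not add a coin. For a generic design, there is $h_0\in\cH_2$ such that $|t_n|\to\infty$ in probability along a subsequence.
\end{enumerate}
\end{proposition}

With a coin and $\lambda\asymp1/n$, a function $h_0\in\cH$ therefore gives $t_n\leadsto\mathcal N(0,1)$ in all complete designs \emph{if and only if} $h_0\in\cH_2$. Part (iii) shows that Assumption \ref{as:over} cannot be dropped.

\section{Bootstrap test for $\theta_0$}\label{sec:boot}

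Consider testing $\theta_0=\theta^\circ$ against $\theta_0\ne\theta^\circ$. GL's Bayesian bootstrap estimate $\wh\theta_b$ is obtained by giving observation $i$ the weight $\xi_i/\overline\xi$ in both sample means of \eqref{eq:est}, where $\overline\xi:=\E_n\xi$. Let $\wh c_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\sqrt n|\wh\theta_b-\wh\theta|$ given the data. The rejection probability of their test is
\[
p_n(\alpha):=\Pr\big(\sqrt n|\wh\theta-\theta^\circ|>\wh c_{1-\alpha}\big).
\]

\begin{assumption}\label{as:xi}
The $\xi_i$ are i.i.d.\ with mean and variance one, and are independent of the data.
\end{assumption}

Let $Q(x):=\Pr(|\mathcal N(0,1)|>x)$, $z_\alpha:=Q^{-1}(\alpha)$, and $\alpha^*:=Q(\sqrt2)=0.157\ldots$

\begin{proposition}\label{prop:boot}
Let Assumptions \ref{as:data}--\ref{as:lambda} and \ref{as:xi} hold, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item Under the null, $\limsup p_n(\alpha)\le\alpha$ whenever $\alpha\le\alpha^*$.
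\item Under the null, $\kappa_n\to0$ implies $p_n(\alpha)\to\alpha$. The converse is true if $\alpha\le\alpha^*$ and Assumption \ref{as:over}(i) holds.
\item Under the alternative, $p_n(\alpha)\to1$.
\end{enumerate}
\end{proposition}

The bootstrap perturbs an estimated instrument that is already noisy, and so counts the first-stage noise twice. Unless $\kappa_n\to0$, its limit law can be a random mixture of normals. Such a mixture need not have larger quantiles at every level, which is why a threshold appears in (i).

\section{Implementation}\label{sec:impl}

The results suggest the following procedure.
\begin{enumerate}[label=\arabic*.]
\item Fix a constant $c>0$ and set $\lambda=c/n$. Add a coin unless Assumption \ref{as:over} is known to hold.
\item Compute $\wh\theta$ and $\wh\sigma$ from \eqref{eq:weights} and \eqref{eq:se}.
\item Report $\wh\theta\pm z_\alpha\wh\sigma/\sqrt n$.
\end{enumerate}
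One can avoid both the coin and the condition $h_0\in\cH_2$ by widening the interval. The bias of the weights $\wh q$ over the unit ball of $\cH$ is measured by the observable quantity
\[
\wh\rho:=\sup_{\|h\|\le1}\big|\E_n\{h'(Z)-\wh q(V)h(Z)\}\big|=\big\|\E_n\{K_Z'-\wh q(V)K_Z\}\big\|.
\]

\begin{proposition}\label{prop:wide}
Let Assumptions \ref{as:data}, \ref{as:rkhs} and \ref{as:compl}(i) hold, and let $\lambda\asymp1/n$. For every fixed $\eta>0$, the interval
$\wh\theta\pm(z_\alpha\wh\sigma/\sqrt n+\eta\wh\rho)$
has length $o_P(1)$, and the lower limit of its coverage probability is at least $1-\alpha$.
\end{proposition}

The construction is in the spirit of bias-aware intervals (Armstrong and Koles\'ar, 2018). Because the statement is pointwise, $\eta$ does not have to bound $\|h_0\|$.

\section{Conclusion}\label{sec:concl}

Inference with the one-step estimator does not require a source condition on the representer of the AME, or even asymptotic linearity. In complete, overidentified models its $t$-statistic is asymptotically normal, and the Bayesian bootstrap test is valid at the usual levels. With a penalty of order $1/n$, this holds at every degree of ill-posedness for all $h_0\in\cH_2$. Cross-validated penalties and treatment functions outside the RKHS are not covered by our results.

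\section*{Appendix}

Appendix \ref{app:main} proves the propositions from the lemmas of Appendix \ref{app:aux}. Appendix \ref{app:low} verifies the primitive conditions mentioned in the text.

\appendix

\section{Proofs of the main results}\label{app:main}

We first fix notation. We work in $\cH\times\mathbb R^p$ and identify $h$ with $(h,0)$. Let
\[
J(h,\beta):=(h,0),\quad \Phi:=(K_Z,X),\quad S\phi:=\E\{\ip\phi\Phi F_V\},\quad N:=S^*S+\lambda J .
\]
Thus $S(h,\beta)=Ah+B\beta$, and $\Pi$ projects onto the null space of $S^*$. Put $\Gamma:=(B^*B)^{-1}B^*A$ and $\bar f:=(f_\lambda,-\Gamma f_\lambda)$. Since $A^*T=T^*T$ and $B^*T=0$,
\begin{equation}\label{eq:pop}
S\bar f=q_\lambda,\qquad N\bar f=S^*q_\lambda+\lambda f_\lambda=g .
\end{equation}
Let $\wh S$, $\wh N$ and $\wh g$ be the sample versions of $S$, $N$ and $g$. By the proof of Lemma \ref{lem:exp}, $\wh N$ is invertible with probability tending to one, and we work on that event. Write $\phi_0:=(h_0,\beta_0)$, $\wh\phi:=(\wh h,\wh\beta)=\wh N^{-1}\wh S^*\E_n\{YF_V\}$, and $\wh f:=\wh N^{-1}\wh g$. The weights in \eqref{eq:weights} are then the values of $\wh q=\wh S\wh f$, and
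\begin{equation}\label{eq:dual}
\wh g-\wh S^*\wh q=\lambda J\wh f,\qquad \wh\rho=\lambda\|J\wh f\|.
\end{equation}
We also set
\[
a_n:=\frac{f_\lambda}{\sqrt n\,s_n},\quad b_n:=\sqrt n\lambda\ip{f_\lambda}{h_0},\quad
U_n:=\Gn\{a_n(Z)F_V\},\quad e_n:=\Gn\{\eps F_V\},
\]
and $\|a\|_n:=(\E_na^2)^{1/2}$.

The operator $u\mapsto\E\{u(V)F_V\}$ on $\cG$ is trace class. It is injective, because the elements of $\cG$ are continuous on the support of $V$. Let $(u_j)_{j\ge1}$ be an orthonormal eigenbasis, with eigenvalues $\omega_j>0$. Choose positive $c_j\downarrow0$ with $\sum_j\omega_j/c_j^2<\infty$. Define a compact self-adjoint operator $C$ and a random element $\chi$ of $\cG$ by
\[
Cu_j:=c_ju_j,\qquad \chi:=\sum_jc_j^{-1}u_j(V)u_j .
\]
Then $\E\{(1+\eps^2)\|\chi\|^2\}<\infty$, and almost surely $u(V)=\ip{Cu}\chi$ for all $u\in\cG$. Let
\[
x_n:=\big(\psi_\lambda/s_n,\ \eps\chi,\ a_n(Z)\,C\Pi F_V\big)\in\mathbb R\times\cG\times\cG,
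\qquad \tau(L,\se,\sU):=L+\ip\sU\se .
\]
The element $x_n$ is centered, since $\Pi A=0$. Moreover
$\tau(\Gn x_n)=\Gn\psi_\lambda/s_n+\ip{U_n}{\Pi e_n}$.

The lemmas are proved under the condition
\begin{equation}\label{eq:R}
\lambda\to0,\qquad\liminf n\lambda>0,\qquad\sqrt n\,\lambda\|N^{-1/2}h_0\|\to0. \tag{R}
\end{equation}
If $\lambda\asymp1/n$, it holds for every $h_0\in\cH$ by Lemma \ref{lem:pop}(i). It also holds under Assumption \ref{as:lambda}(a): if $h_0=T^*Tw=S^*Tw$, then $\|N^{-1/2}h_0\|\le\|Tw\|$.

\bigskip\noindent\textbf{Proof of Proposition \ref{prop:void}.}
Suppose $g=\E\{m(Z)K_Z\}$ with $|m|\le M$. Then $|\E h'(Z)|\le M\E|h(Z)|$ for all $h\in\cH$, and by richness for all $h\in C_c^\infty(\mathbb R)$. Take $h(z)=e^{tz}\varphi(z/j)$, where $\varphi\in C_c^\infty(\mathbb R)$ equals one near zero, and let $j\to\infty$. Dominated convergence gives $t\E e^{tZ}\le M\E e^{tZ}$, which is false for $t>M$.

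For the last claim, note that $T^*u=\E\{m(Z)K_Z\}$ with $m(Z)=\E\{((I-P)u)(V)\mid Z\}$. This $m$ is bounded because $F$ is bounded. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Proposition \ref{prop:main}.}
Lemma \ref{lem:pop}(iii) gives $s_n=o(\sqrt n)$ and $\liminf s_n>0$.

(i) By Lemma \ref{lem:exp}(i), it suffices to show that $b_n=o(s_n)$. In case (a), with $h_0=T^*Tw$,
\[
|b_n|=\sqrt n\lambda|\ip{T^*Tf_\lambda}w|\le\sqrt n\lambda\|g\|\|w\|\to0 .
\]
In case (b), with $h_0=\E\{u(Z)K_Z\}$, Lemma \ref{lem:pop}(iv) gives
\begin{equation}\label{eq:bias}
b_n/s_n=n\lambda\,\E\{a_n(Z)u(Z)\}\to0 .
\end{equation}

(ii) It suffices to argue along a subsequence as in Lemma \ref{lem:clt}. By part (i) and that lemma,
\[
\Big(\frac{\sqrt n(\wh\theta-\theta_0)}{s_n},\frac{\wh\sigma}{s_n}\Big)\leadsto\big(\Lambda,\Sigma(\sU)\big),
\qquad\Lambda:=L+\ip\sU\se ,
\]
and $\Sigma(\sU)>0$ almost surely. Since $\sU$ is independent of the Gaussian pair $(L,\se)$,
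\begin{equation}\label{eq:mixed}
\Lambda\mid\sU\ \sim\ \mathcal N\big(0,\Sigma(\sU)^2\big).
\end{equation}
So $\Lambda/\Sigma(\sU)$ is standard normal, and the continuous mapping theorem gives all the claims. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Proposition \ref{prop:sharp}.}
Every design satisfies Assumptions \ref{as:data}, \ref{as:rkhs} and \ref{as:compl}(ii); here $g\neq0$ by Proposition \ref{prop:void}. The map $k\mapsto T$ is continuous in operator norm. For fixed $n$, the numbers $s_n>0$, $\kappa_n$ and $b_n$ are therefore continuous in $k$.

\emph{Simple designs.} Call $k$ simple if $\sup|k|<1/2$ and $k(z,w)=\sum_{i=1}^rm_i(z)\ell_i(w)$, with bounded centered factors and linearly independent $\ell_i$. Simple designs are dense. Indeed, average $k$ over the cells of a fine product partition, and multiply by a constant slightly below one.

For simple $k$, the operator $T$ has finite rank and null space
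\[
\mathcal N_k=\{h\in\cH:\E h(Z)=0,\ \E\{h(Z)m_i(Z)\}=0\text{ for }i\le r\}.
\]
The projection $g_k$ of $g$ onto $\mathcal N_k$ is nonzero by Proposition \ref{prop:void}. As $\lambda\to0$, we have $\lambda f_\lambda\to g_k$, while $q_\lambda$ stays bounded. Because $n\lambda^2\to0$, it follows that
\begin{equation}\label{eq:simple}
\kappa_n\to1,\qquad\frac{|b_n|}{s_n}=n\lambda\Big(\frac{|\ip{g_k}{h_0}|}{\|g_k\|_2}+o(1)\Big).
\end{equation}

We shall perturb a simple $k$ as follows. Given a bounded centered $m$, take a bounded $\ell\ne0$ orthogonal to $1,\ell_1,\dots,\ell_r$, and put $k':=k+t\,m(z)\ell(w)$. For small $t>0$ the design $k'$ is simple and close to $k$. Under $k'$,
\begin{equation}\label{eq:perturb}
\E\{\ell(W)\mid Z\}=t\|\ell\|_2^2\,m(Z),\qquad
\mathcal N_{k'}=\mathcal N_k\cap\{\E\{m(Z)K_Z\}\}^\perp .
\end{equation}

(i) Fix a countable family of bounded centered functions $m$ that is dense among the centered elements of $L^2(P_Z)$. For each such $m$ and each integer $M$, consider the designs for which $\|\E\{\ell(W)\mid Z\}-m\|_2<1/M$ for some $\ell\in L^2(P_W)$. This set is open, and it is dense by \eqref{eq:perturb}. Generically, then, $\ell\mapsto\E\{\ell(W)\mid Z\}$ has dense range. Its adjoint is injective, which is Assumption \ref{as:compl}(i).

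Likewise, the set of designs with $\kappa_n>1-1/M$ for some $n\ge M$ is open, and it is dense by \eqref{eq:simple}. Intersecting over $M$ gives $\limsup\kappa_n=1$.

(ii) We claim that for each $M$ the simple designs with $|\ip{g_k}{h_0}|>M\|g_k\|_2$ are dense. Fix a simple $k$. Since $h_0\notin\cH_2$, the Riesz theorem shows that $\ip\cdot{h_0}$ is unbounded on $\cH$ for the norm $\|\cdot\|_2$. It is also unbounded on $\mathcal N_k$, which is the common kernel of finitely many $\|\cdot\|_2$-continuous functionals. Choose $f\in\mathcal N_k$ with $|\ip f{h_0}|>M\|f\|_2$. After adding a small multiple of $g_k$, we may assume $\ip fg\ne0$. After rescaling $f$, we may assume that $v:=g_k-f$ is orthogonal to $f$.

If $v=0$, then $k$ has the required property. Otherwise $f$ is the projection of $g$ onto $\mathcal N_k\cap v^\perp$, and this projection is continuous in $v\in\mathcal N_k\setminus\{0\}$. The elements $\E\{m(Z)K_Z\}$ with $m$ bounded are dense in $\cH$, and centering $m$ does not change their projections onto $\mathcal N_k$. So we can choose $m$ in \eqref{eq:perturb} to make $g_{k'}$ arbitrarily close to $f$. This proves the claim.

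By the claim and \eqref{eq:simple}, the open set of designs with $|b_n|/s_n>M$ for some $n\ge M$ is dense, for every $M$. Generically, therefore, $\limsup|b_n|/s_n=\infty$. Adding a coin does not change this ratio. Lemmas \ref{lem:exp} and \ref{lem:clt} give $\sqrt n(\wh\theta-\theta_0)=-b_n+O_P(s_n)$ and $\wh\sigma=O_P(s_n)$, and (ii) follows.

(iii) Exchange the roles of $Z$ and $W$ in the first argument of (i). Generically, $\E\{u(W)\mid Z\}=0$ then implies $u=0$. A rich $\cH$ is dense in $L^2(P_Z)$, so $\Pi=0$. Fix such a design that also satisfies (i), and a subsequence with $\kappa_n\to1$. Along it $\|q_\lambda\|_2=o(s_n)$, and hence $s_n\to\infty$. The variable
\[
\Xi_n:=1+\sqrt n|\E_n\{\eps\wh q\}|+\|(1+|\eps|)\wh q\|_n+\sqrt n\lambda\|\wh f-f_\lambda\|_2
\]
does not depend on $h_0$. We show that it is $o_P(s_n)$. By Lemma \ref{lem:exp}(ii), $\wh q(V)=q_\lambda(V)+\ip{Cr_n}\chi$ with $\|Cr_n\|=o_P(s_n)$. Since $\Gn\{\eps\chi\}=O_P(1)$, this handles the two middle terms. For the last term, Lemmas \ref{lem:pop}(i) and \ref{lem:exp}(ii) give
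\[
\|\wh f-f_\lambda\|_2^2\le\|N^{1/2}(\wh f-f_\lambda)\|^2\,\E\|N^{-1/2}\Phi\|^2=o_P(s_n^2/\lambda).
\]

Choose deterministic $\eta_n\to0$, $\eta_n>0$, with $\Xi_n=O_P(\eta_ns_n)$. As $\|a_n\|_2/\eta_n\to\infty$, the uniform boundedness principle gives $u\in L^2(P_Z)$ with $\limsup|\E\{a_nu\}|/\eta_n=\infty$. Take $h_0=\E\{u(Z)K_Z\}$. By \eqref{eq:weights} and \eqref{eq:dual},
\[
\sqrt n(\wh\theta-\theta_0)=\Gn h_0'+\sqrt n\E_n\{\eps\wh q\}-\sqrt n\lambda\ip{\wh f}{h_0}=-b_n+O_P(\Xi_n).
\]
Consistency of $\wh\phi$ gives $\wh\sigma=O_P(\Xi_n)$. The equality in \eqref{eq:bias} gives $\limsup|b_n|/(\eta_ns_n)=\infty$, which completes the proof. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Proposition \ref{prop:boot}.}
(i) Work along a subsequence as in Lemma \ref{lem:clt}. Put $\Lambda_n:=\sqrt n(\wh\theta-\theta_0)/s_n$ and $\Lambda_n^*:=\sqrt n(\wh\theta_b-\wh\theta)/s_n$. Lemma \ref{lem:exp}(i) and $\overline\xi\to1$ give
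\[
\Lambda_n^*=\tau(\Gn x_n+\Gn^*x_n)-\tau(\Gn x_n)+o_P(1).
\]
Let $(L^*,\se^*,\sU^*)$ be an independent copy of $G=(L,\se,\sU)$. Then $(\Lambda_n,\Lambda_n^*)\leadsto(\Lambda,\Lambda^*)$, where
\[
\Lambda^*:=L^*+\ip{\sU+\sU^*}{\se^*}+\ip{\sU^*}\se .
\]
The convergence holds jointly for any finite number of independent bootstrap draws. Given $(G,\sU^*)$, the variable $\Lambda^*$ is normal with mean $\ip{\sU^*}\se$ and standard deviation $\Sigma(\sU+\sU^*)>0$.

Define the p-values $\wh\pi_n:=\Pr(|\Lambda_n^*|\ge|\Lambda_n|\mid\text{data})$ and $\pi:=\Pr(|\Lambda^*|\ge|\Lambda|\mid G)$. The $m$th moment of $\wh\pi_n$ is the probability that $m$ independent draws all satisfy $|\Lambda_n^*|\ge|\Lambda_n|$. Ties have probability zero in the limit, so this moment tends to $\E\pi^m$. As the p-values lie in $[0,1]$, we get $\wh\pi_n\leadsto\pi$. Under the null, rejection implies $\wh\pi_n\le\alpha$ and is implied by $\wh\pi_n<\alpha$. Hence
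\begin{equation}\label{eq:port}
\Pr(\pi<\alpha)\le\liminf p_n(\alpha)\le\limsup p_n(\alpha)\le\Pr(\pi\le\alpha).
\end{equation}

Shifting a centered normal variable increases its two-sided tails. Therefore $\pi\ge\underline\pi(|\Lambda|)$, where
\[
\underline\pi(t):=\E\big\{Q\big(t/\Sigma(\sU+\sU^*)\big)\mid\sU\big\}.
\]
This function decreases continuously and strictly from one to zero. Let $t_\alpha(\sU)$ be the point where it equals $\alpha$.

Convexity of $\Sigma$ gives $\Sigma(\sU+\sU^*)+\Sigma(\sU-\sU^*)\ge2\Sigma(\sU)$. For $\alpha\le\alpha^*$ we have $z_\alpha\ge\sqrt2$. Apply Lemma \ref{lem:tail} to the two ratios $\Sigma(\sU\pm\sU^*)/\Sigma(\sU)$, and use the symmetry of $\sU^*$. This yields
\begin{equation}\label{eq:key}
\underline\pi\big(z_\alpha\Sigma(\sU)\big)\ge\alpha,\qquad\text{that is,}\qquad t_\alpha(\sU)\ge z_\alpha\Sigma(\sU).
\end{equation}
By \eqref{eq:mixed},
\begin{equation}\label{eq:size}
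\Pr(\pi\le\alpha)\le\Pr\big(|\Lambda|\ge t_\alpha(\sU)\big)=\E\, Q\big(t_\alpha(\sU)/\Sigma(\sU)\big)\le\alpha .
\end{equation}
Together with \eqref{eq:port}, this proves (i).

(ii) If $\kappa_n\to0$, then $\sU=\sU^*=0$ along every such subsequence. So $\pi=Q(|L|/\Sigma(0))$ is uniform, and \eqref{eq:port} gives $p_n(\alpha)\to\alpha$.

If $\kappa_n\not\to0$, choose the subsequence with $\kappa>0$. Under Assumption \ref{as:over}(i), $\sU^*$ is then not almost surely zero. By \eqref{eq:coerc}, $\Sigma(\sU+\sU^*)$ has unbounded support given $\sU$. The inequality of Lemma \ref{lem:tail} is thus strict with positive conditional probability. So \eqref{eq:key} and the last inequality in \eqref{eq:size} are strict, and $\liminf p_n(\alpha)<\alpha$.

(iii) By Lemma \ref{lem:exp}(i), both $\wh\theta$ and $\wh\theta_b$ tend to $\theta_0$ in probability. Markov's inequality then gives $\wh c_{1-\alpha}/\sqrt n=o_P(1)$, whereas $|\wh\theta-\theta^\circ|$ has a positive limit. \hfill$\blacksquare$

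\bigskip\noindent\textbf{Proof of Proposition \ref{prop:wide}.}
Let $\rho_n:=\lambda\|f_\lambda\|$, which tends to zero by Lemma \ref{lem:pop}(iii). By \eqref{eq:dual} and Lemma \ref{lem:exp}(ii),
\[
\sqrt n|\wh\rho-\rho_n|\le\sqrt{n\lambda}\,\|N^{1/2}(\wh f-\bar f)\|=O_P(s_n).
\]
Since also $\wh\sigma=O_P(s_n)$ and $s_n=o(\sqrt n)$, the length is $o_P(1)$.

For any $h_1\in\cH_2$, \eqref{eq:bias} gives $|b_n|\le o(s_n)+\sqrt n\rho_n\|h_0-h_1\|$. As $\cH_2$ is dense in $\cH$, we obtain $b_n=o(s_n+\sqrt n\rho_n)$. Now work along a subsequence as in Lemma \ref{lem:clt}.

If $\kappa=0$, then $\sU=0$ and $\Sigma(0)>0$. Hence $[\sqrt n(\wh\theta-\theta_0)+b_n]/\wh\sigma\leadsto\mathcal N(0,1)$ and $b_n=o_P(\wh\sigma+\sqrt n\wh\rho)$. The lower limit of the coverage is therefore at least $1-\alpha$.

If $\kappa>0$, then the $\cH$-norm $\|a_n\|$ tends to infinity. Otherwise, since $\cH$ embeds compactly in $L^2(P_Z)$, a subsequence of $a_n$ would converge in $L^2(P_Z)$ to a limit of norm $\kappa$. This would contradict Lemma \ref{lem:pop}(iv). Thus $\sqrt n\rho_n/s_n=n\lambda\|a_n\|\to\infty$. It follows that $\wh\rho/\rho_n\to1$ in probability and $\wh\theta-\theta_0=o_P(\rho_n)$, so the coverage tends to one. \hfill$\blacksquare$

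\section{Auxiliary lemmas}\label{app:aux}

Lemmas \ref{lem:pop}--\ref{lem:clt} are stated under Assumptions \ref{as:data}, \ref{as:rkhs} and \ref{as:compl}(i), with $\lambda\to0$ and $\liminf n\lambda>0$. Statements about the bootstrap also use Assumption \ref{as:xi}.

\begin{lemma}\label{lem:pop}
\begin{enumerate}
\item $\|N^{-1}\|=O(1/\lambda)$ and $\|SN^{-1/2}\|\le1$. Also $\lambda\|N^{-1/2}\phi\|^2\to0$ for every $\phi$, and $\lambda\E\|N^{-1/2}\Phi\|^2\to0$.
\item The operators $D_1:=n^{-1/2}N^{-1}S^*$ and $D_2:=I-\Pi-SN^{-1}S^*$ are uniformly bounded and tend to zero pointwise on $\cG$.
\item $\|q_\lambda\|=o(\sqrt n)$, $\lambda\|f_\lambda\|\to0$, $\liminf\|q_\lambda\|_2>0$, and $s_n=o(\sqrt n)$.
\item $\sup_z|a_n(z)|=o(\sqrt n)$, $a_n\to0$ weakly in $L^2(P_Z)$, and $\Gamma a_n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An element of $\cH$ that vanishes $P_Z$-almost everywhere is zero, by continuity. Assumption \ref{as:compl}(i) therefore makes $S$ and $B$ injective. From $\|B\beta\|\le\|S(h,\beta)\|+\|A\|\|h\|$ we get $S^*S+J\ge cI$ for some $c>0$. So $N\ge c\lambda I$ for $\lambda\le1$. The bound $\|SN^{-1/2}\|\le1$ follows from $N\ge S^*S$.

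The uniformly bounded operators $\sqrt\lambda N^{-1/2}$ tend to zero pointwise on $\cR(S^*)$, which is dense. Hence they do so everywhere. The last claim follows by dominated convergence.

(ii) The bounds follow from (i). Both operators vanish on $\cR(\Pi)$. On $\cR(S)$,
\[
D_1S\phi=n^{-1/2}(\phi-\lambda N^{-1}J\phi)\to0,\qquad D_2S\phi=\lambda SN^{-1}J\phi\to0 .
\]
These two subspaces span a dense subspace of $\cG$.

(iii) By \eqref{eq:pop} and (i), $\|q_\lambda\|^2+\lambda\|f_\lambda\|^2=\|N^{-1/2}g\|^2=o(1/\lambda)$. As $1/\lambda=O(n)$ and the kernels are bounded, this gives the three upper bounds. Moreover $\E\{q_\lambda(V)\Phi\}=S^*q_\lambda=g-\lambda f_\lambda\to g\ne0$. The Cauchy--Schwarz inequality gives the lower bound.

(iv) The first claim follows from (iii). We have $\|a_n\|_2=\kappa_n\le1$, so $\Gamma a_n$ is bounded too. By (iii),
\[
\E\{[a_n(Z)-X^T\Gamma a_n]F_V\}=q_\lambda/(\sqrt n\,s_n)\to0 .
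\]
Every weak limit point $(h,\beta)$ of $(a_n,-\Gamma a_n)$ in $L^2(P_Z)\times\mathbb R^p$ thus satisfies $\E\{[h(Z)+X^T\beta]F_V\}=0$. It is zero by Assumption \ref{as:compl}(i).
\end{proof}

For the bootstrap, write
\[
\Gn^*a:=n^{-1/2}\sum_i(\xi_i-1)(a_i-\E a),\qquad
\Gn^\xi a:=\sqrt n\big(\E_n\{\xi a\}/\overline\xi-\E a\big)=(\Gn a+\Gn^*a)/\overline\xi .
\]

\begin{lemma}\label{lem:exp}
Let \eqref{eq:R} hold.
\begin{enumerate}
\item $\|\wh\phi-\phi_0\|=o_P(1)$, and
\[
\sqrt n(\wh\theta-\theta_0)=s_n\tau(\Gn x_n)-b_n+o_P(s_n).
\]
The same holds for the bootstrap estimator, with $\Gn^\xi$ in place of $\Gn$.
\item $\|N^{1/2}(\wh f-\bar f)\|=O_P(s_n)$, and $\wh q=q_\lambda+s_n\Pi U_n+r_n$ with $\|Cr_n\|=o_P(s_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any deterministic sequence $y_n$ of Hilbert-valued functions of one observation, a variance calculation gives
\begin{equation}\label{eq:var}
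\|\Gn y_n\|+\|\Gn^\xi y_n\|=O_P\big((\E\|y_n\|^2)^{1/2}\big).
\end{equation}
The proof of (i) uses only algebra, this bound, and the tightness of $e_n$. Tightness holds for both versions of $e_n$ by the central limit theorem in $\cG$. So the argument covers the bootstrap as well.

Let $\Delta:=\wh S-S$. Apply \eqref{eq:var} in the Hilbert--Schmidt norm and use Lemma \ref{lem:pop}(i). This gives $\|\Delta N^{-1/2}\|=o_P((n\lambda)^{-1/2})=o_P(1)$. Hence, in operator norm,
\begin{equation}\label{eq:op}
\wh SN^{-1/2}=SN^{-1/2}+o_P(1),\qquad N^{-1/2}\wh NN^{-1/2}=I+o_P(1).
\end{equation}
Put $d_n:=\Gn\{K_Z'-q_\lambda(V)\Phi\}$. By \eqref{eq:var} and Lemma \ref{lem:pop}(iii)(iv),
\begin{equation}\label{eq:orders}
\|d_n\|=O_P(s_n),\qquad\|U_n\|=O_P(1),\qquad\Delta\bar f=s_nU_n+o_P(s_n).
\end{equation}

(i) Let $\delta:=\wh\phi-\phi_0$, and let $\wh u:=n^{-1/2}e_n-\wh S\delta$ be the residual moment. The first-order condition is $\wh S^*\wh u=\lambda\wh h$, or equivalently $\wh N\delta=n^{-1/2}\wh S^*e_n-\lambda h_0$. By \eqref{eq:op} and \eqref{eq:R},
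\[
\sqrt nN^{1/2}\delta=N^{-1/2}S^*e_n+o_P(1).
\]
It follows that $\delta=D_1e_n+o_P(1)$ and $\sqrt n\,\wh u=\Pi e_n+D_2e_n+o_P(1)$. The convergence in Lemma \ref{lem:pop}(ii) is uniform on compact sets, and $e_n$ is tight. Therefore
\begin{equation}\label{eq:cons}
\delta=o_P(1),\qquad\sqrt n\,\wh u=\Pi e_n+o_P(1).
\end{equation}

The first-order condition also gives $\lambda\ip{f_\lambda}{\wh h}=\ip{\wh S\bar f}{\wh u}=\ip{q_\lambda+\Delta\bar f}{\wh u}$. Using \eqref{eq:pop} and $S\delta+\wh u=n^{-1/2}e_n-\Delta\delta$, we get
\begin{align*}
\ip g\delta&=\ip{q_\lambda}{S\delta}+\lambda\ip{f_\lambda}{\wh h-h_0}\\
&=n^{-1/2}\ip{q_\lambda}{e_n}-\ip{q_\lambda}{\Delta\delta}+\ip{\Delta\bar f}{\wh u}-\lambda\ip{f_\lambda}{h_0}.
\end{align*}
Since $\wh\theta-\theta_0=\ip{\wh g-g}{h_0}+\ip{\wh g-g}\delta+\ip g\delta$, we obtain the exact identity
\[
\sqrt n(\wh\theta-\theta_0)=\Gn\psi_\lambda+\ip{\Delta\bar f}{\sqrt n\,\wh u}-b_n+\ip{d_n}\delta .
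\]
Inserting \eqref{eq:orders} and \eqref{eq:cons} proves (i).

(ii) From \eqref{eq:pop}, $\wh N(\wh f-\bar f)=n^{-1/2}d_n-\wh S^*\Delta\bar f$. By \eqref{eq:op} and \eqref{eq:orders},
\[
N^{1/2}(\wh f-\bar f)=n^{-1/2}N^{-1/2}d_n-s_nN^{-1/2}S^*U_n+o_P(s_n)=O_P(s_n).
\]
Substitute this in $\wh q=q_\lambda+\Delta\bar f+\wh S(\wh f-\bar f)$ to find
\[
r_n=D_1^*d_n+s_nD_2U_n+o_P(s_n).
\]
Because $C$ is compact, Lemma \ref{lem:pop}(ii) gives $\|CD_1^*\|=\|D_1C\|\to0$ and $\|CD_2\|=\|D_2C\|\to0$. The claim follows from \eqref{eq:orders}.
\end{proof}

\begin{lemma}\label{lem:clt}
Let \eqref{eq:R} hold. Every subsequence has a further subsequence along which $\kappa_n\to\kappa$ and the statements below hold. In them, $G=(L,\se,\sU)$ is a centered Gaussian element of $\mathbb R\times\cG\times\cG$, and
\[
\Sigma(y):=\Var(L+\ip y\se)^{1/2}\qquad\text{for nonrandom }y\in\cG .
\]
\begin{enumerate}
\item $\Gn x_n$ and any finite number of versions of $\Gn^*x_n$, built from independent weights, converge jointly to independent copies of $G$.
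\item $\wh\sigma/s_n=\Sigma(\sU_n)+o_P(1)$, where $\sU_n:=C\Pi U_n$ is the last component of $\Gn x_n$.
\item $\Sigma$ is convex and Lipschitz, has at most one zero, and $\Sigma(0)\ge\underline\sigma(1-\kappa)$. If $\kappa=0$, then $\sU=0$.
\item Under Assumption \ref{as:compl}(ii), $\sU$ is independent of $(L,\se)$.
\item Under Assumption \ref{as:over}(i), $\sU$ is not almost surely zero if $\kappa>0$. Under Assumption \ref{as:over}, $\Sigma(\sU)$ and $\Sigma(\sU\pm\sU^*)$ are almost surely positive, where $\sU^*$ is an independent copy of $\sU$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call a sequence of real variables $y_n$ Lindeberg if $\sup_n\E y_n^2<\infty$ and $\E\{y_n^21(|y_n|>t\sqrt n)\}\to0$ for all $t>0$. This property is preserved by linear combinations. By dominated convergence, it is also preserved by multiplication with an independent square-integrable variable. By truncation, it implies $(\E_n-\E)y_n^2=o_P(1)$.

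Each coordinate of $x_n$ in the basis $(u_j)$ is Lindeberg. This is clear for $\eps\chi$ and for $(h_0'-\theta_0)/s_n$. For the third component it follows from $\|a_n\|_2\le1$ and $\sup|a_n|=o(\sqrt n)$. Finally, $\|q_\lambda\|_2\le s_n$, and $M_n:=t\sqrt ns_n/\sup|q_\lambda|\to\infty$ by Lemma \ref{lem:pop}(iii). Hence
\[
\E\big\{(\eps q_\lambda/s_n)^2\,1(|\eps q_\lambda|>t\sqrt ns_n)\big\}
\le\operatorname{ess\,sup}\E\{\eps^21(|\eps|>M_n)\mid V\}\to0 .
\]

By a diagonal argument, choose a subsequence along which $\kappa_n$ and all covariances between coordinates of $x_n$ converge. The variables $x_n$ and $(\xi^{(j)}-1)x_n$, for independent weights $\xi^{(j)}$, are mutually uncorrelated and have the same covariance. The Lindeberg--Feller theorem gives convergence of their finite-dimensional projections.

The total second moment of the coordinates of $x_n$ with index above $m$ is at most
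\[
\sum_{j>m}c_j^{-2}\E\{\eps^2u_j(V)^2\}+c_m^2\sup_vF(v,v).
\]
This tends to zero as $m\to\infty$, uniformly in $n$. In a separable Hilbert space, finite-dimensional convergence and uniformly small tails imply weak convergence (van der Vaart and Wellner, 1996, Section 1.8).

(ii) Lemma \ref{lem:exp}(ii) gives $\wh q(V)/s_n=q_\lambda(V)/s_n+\ip{\sU_n+Cr_n/s_n}\chi$. In particular $\|\wh q\|_n=O_P(s_n)$. By Lemma \ref{lem:exp}(i), the quantities $\max_i|\wh\eps_i-\eps_i|$, $\sup|\wh h'-h_0'|$ and $\wh\theta-\theta_0$ are all $o_P(1)$. The triangle inequality for $\|\cdot\|_n$ yields
\[
\wh\sigma/s_n=\Sigma_n(\sU_n+Cr_n/s_n)+o_P(1),\qquad
\Sigma_n(y):=\|\psi_\lambda/s_n+\eps\ip y\chi\|_n .
\]
The Lipschitz constant of $\Sigma_n$ is at most $(\E_n\{\eps^2\|\chi\|^2\})^{1/2}=O_P(1)$. If $y$ is a finite combination of the $u_j$, the Lindeberg property gives $\Sigma_n(y)\to\Sigma(y)$ in probability. The convergence is therefore uniform on compact sets. Since $\sU_n$ is tight and $Cr_n/s_n=o_P(1)$, (ii) follows.

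(iii) The function $\Sigma$ is the $L^2$ norm of a continuous affine map, so it is convex and Lipschitz. The $u_j(V)$ are orthogonal in $L^2$. By Assumption \ref{as:data}(ii),
\begin{equation}\label{eq:coerc}
\Sigma(y)+\Sigma(y')\ge\|\eps\ip{y-y'}\chi\|_2\ge\underline\sigma\Big(\sum_j\frac{\omega_j}{c_j^2}\ip{y-y'}{u_j}^2\Big)^{1/2}.
\end{equation}
So $\Sigma$ has at most one zero. Conditioning on $(Z,V)$ gives $\|\psi_\lambda\|_2\ge\underline\sigma\|q_\lambda\|_2=\underline\sigma(1-\kappa_n)s_n$, which bounds $\Sigma(0)$. Lastly, $\E\|\sU_n\|^2=O(\kappa_n^2)$.

(iv) Since $G$ is Gaussian, it suffices to show that the cross-covariances vanish. A coordinate of the third component of $x_n$ has the form $a_n(Z)w(V)$, with $w$ fixed and bounded. By Lemma \ref{lem:pop}(iv), its covariance with any fixed square-integrable variable tends to zero. This covers the coordinates of $\eps\chi$, and also $(h_0'-\theta_0)/s_n$, because $1/s_n$ is bounded. The remaining covariance satisfies
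\[
\big|\E\{a_n(Z)w(V)\,\eps q_\lambda(V)\}\big|/s_n\le\sup|w|\cdot\|\E\{\eps a_n(Z)\mid V\}\|_2 .
\]
The right side tends to zero, because a compact operator maps weakly null sequences to null sequences.

(v) Let Assumption \ref{as:over}(i) hold, and suppose $\sU=0$ almost surely. Then $\|a_n(Z)(\Pi u_j)(V)\|_2\to0$ for each $j\ge1$. The maps $u\mapsto a_n(Z)(\Pi u)(V)$ are uniformly bounded from $\cG$ to $L^2$, so the same holds for every $u\in\cG$. Now $S^*u_0=0$, so $\Pi u_0=u_0$. Since $\|a_n(Z)u_0(V)\|_2^2\ge c\kappa_n^2$ for some $c>0$, we get $\kappa=0$. This proves the first claim.

For the second, suppose first that $\sU=0$ almost surely. Either part of Assumption \ref{as:over} then gives $\kappa<1$, so $\Sigma(0)>0$. Otherwise, the Gaussian elements $\sU$ and $\sU\pm\sU^*$ have no atoms, and almost surely avoid the only possible zero of $\Sigma$.
\end{proof}

\begin{lemma}\label{lem:tail}
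Let $z\ge\sqrt2$, and let $y_1,y_2>0$ satisfy $y_1+y_2\ge2$. Then $Q(z/y_1)+Q(z/y_2)\ge2Q(z)$, with equality only if $y_1=y_2=1$.
\end{lemma}

\begin{proof}
The map $y\mapsto Q(z/y)$ is strictly increasing, which settles the case $y_1,y_2\ge1$. Otherwise we may assume $y_2=1-t$ and $y_1\ge1+t$, with $t\in(0,1)$. It suffices to show that $t\mapsto Q(z/(1+t))+Q(z/(1-t))$ has a positive derivative on $(0,1)$. That derivative has the sign of
\[
\frac{z^2}2\Big[\frac1{(1-t)^2}-\frac1{(1+t)^2}\Big]-2\log\frac{1+t}{1-t}
=\frac{2z^2t}{(1-t^2)^2}-4\int_0^t\frac{ds}{1-s^2},
\]
which is positive when $z^2\ge2$.
\end{proof}

\section{Low level conditions}\label{app:low}

\begin{lemma}\label{lem:low}
\begin{enumerate}
\item The Gaussian RKHS on an interval, and the Sobolev spaces of order at least two on $[0,1]$, are rich.
\item Under Assumption \ref{as:data}(iii), Assumption \ref{as:compl}(ii) holds if $(Z,V)$ has a square-integrable density with respect to $P_Z\otimes P_V$.
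\item Adding a coin as in \eqref{eq:coin} preserves Assumptions \ref{as:data}--\ref{as:compl} and \ref{as:lambda}, leaves $f_\lambda$ and $q_\lambda$ unchanged, and ensures Assumption \ref{as:over}(i).
\item Let $V\in\mathbb R^d$ with $d\ge2$. Let $F=\mathcal F_\mu$, where $\mu$ has a density bounded below by $c(1+|t|)^{-r}$ for some $c,r>0$. Suppose that $(Z,V)$ has a density $\varrho(z,\gamma^Tv)$ with respect to $P_Z\otimes P_V$. Suppose also that, for $v$ in some open ball, $V$ has a positive $C^\infty$ Lebesgue density $p_V$, and $\varrho$ is bounded away from zero uniformly in $z$. Then Assumption \ref{as:over}(i) holds without a coin.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Sobolev spaces contain all smooth functions on $[0,1]$. The Gaussian RKHS contains the restriction of every real square-integrable function whose Fourier transform has compact support. Truncating the Fourier transform of $\varphi\in C_c^\infty(\mathbb R)$ approximates $\varphi$ and $\varphi'$ uniformly.

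(ii) Replacing $\eps$ by $\eps1(|\eps|\le M)$ gives a Hilbert--Schmidt operator. By the conditional Cauchy--Schwarz inequality, the squared norm of the difference between the two operators is at most $\operatorname{ess\,sup}\E\{\eps^21(|\eps|>M)\mid V\}$. This tends to zero as $M\to\infty$.

(iii) The new RKHS is $\cG\oplus\mathbb R$, with feature $(F_V,\zeta)$. Since $\zeta$ is centered and independent of the data, $A$ and $B$ have zero second component. So $T^*T$, $f_\lambda$ and $q_\lambda$ are unchanged, as are the conditional moments in the assumptions. The function $u_0=\zeta$ satisfies Assumption \ref{as:over}(i).

(iv) Take a unit vector $\nu\perp\gamma$ and a nonzero smooth $\varphi$ with compact support in the ball. Put $u_0:=\partial_\nu^2\varphi/p_V$. This function is nonzero, smooth and compactly supported. Its Fourier transform decays faster than any polynomial, so $u_0\in\cG$. Integrating along lines parallel to $\nu$ gives
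\[
\int\varrho(z,\gamma^Tv)\,\partial_\nu^2\varphi(v)\,dv=0,\qquad\int v\,\partial_\nu^2\varphi(v)\,dv=0 .
\]
These imply $\E\{u_0(V)\mid Z\}=0$ and $\E\{u_0(V)X\}=0$. The lower bound on $\varrho$ keeps $\E\{u_0(V)^2\mid Z\}$ away from zero.
\end{proof}

\end{document}
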